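\documentclass[11pt,a4paper]{article}
\usepackage[margin=80pt]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\ew}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\rn}{\mathbb{R}}
\newcommand{\co}{\operatorname{Cov}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\tr}{^{\mathsf T}}

\title{The bivariate moving sum test:\\ an elementary proof of its asymptotic level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the asymptotic level of Messer's test for joint changes in expectation and variance. We keep the original setting: independent observations with periodically varying distribution and finite fourth moments, any finite set of windows, and known, estimated or ignored skewness. A matrix identity reduces each test statistic, path by path, to a seminorm of one random walk. One application of Doob's inequality replaces the walk by Brownian motion. Neither a functional limit theorem nor a tightness criterion is invoked. We also verify that the limit distributions have no atoms, a step that the original argument leaves implicit.
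\end{abstract}

\section{Introduction}

This paper concerns moving sum (MOSUM) procedures, which search for structural breaks by comparing the data in two neighboring windows. For change point analysis in general see \citet{CH}, and for univariate MOSUM see \citet{Messer14} and \citet{EK}. \citet{Messer} combined a MOSUM of means with a MOSUM of empirical variances. His main result gives the asymptotic level of the resulting bivariate test (Theorem 5.1 there for one window, Theorem 8.2 for several). We reprove this result.

The original proof takes place in function space. It starts from the Banach space invariance principle of \citet{Kuelbs} and maps it to the windows by continuous mapping in Skorokhod space. It then estimates a remainder in order to exchange the true mean for the local means, and uses a functional law of large numbers to exchange the scalings and the correlation. Several windows are handled in a product space. Later work also builds on invariance principles. \citet{KK} assume a Gaussian approximation and deduce the limit for linear MOSUM statistics. \citet{KR} treat general estimating equations under a strong invariance principle, with windows of sublinear size. \citet{Plomer} use functional limit theorems for planar movement data, and \citet{Kim} apply Messer's statistic to health data. We know of no other proof that covers Messer's setting.

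Our argument also linearizes first and passes to Brownian motion second, but it has three advantages. First, the linearization is an identity. One matrix absorbs the local centering, both scalings and the estimated correlation, and no remainder has to be estimated. Second, the invariance principle is no longer imported. The passage to Brownian motion is derived from the classical central limit theorem, for all windows at once and without the Skorokhod topology. Third, we prove that the limits have no atoms. Convergence in distribution alone does not give convergence of the rejection probabilities, and this point is not addressed in \citet{Messer}.

Several ideas are borrowed. The identity in Lemma \ref{lem:factor} is an exact form of the delta method. Lemma \ref{lem:blocks} is a version of the theorem of \citet{Donsker} and is not new as a statement. Comparing walks along a coarser time grid goes back to \citet{ErdosKac}, and coupling block sums with normal variables is a classical route to invariance principles, see \citet{Major}. For the mean square form of the central limit theorem see \citet{Mallows} and \citet{BF}. Close to our arrangement is \citet{CD}, who also compare Lipschitz functionals on a coarser grid and obtain rates by Stein's method under higher moments. For atoms of general Gaussian maxima see \citet{Ylvisaker} and \citet{Tsirelson}. Splitting off a Gaussian direction is a standard device in that area, and our part is only the choice of the direction.

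Section \ref{sec:idea} explains the idea and Section \ref{sec:model} fixes the model. Section \ref{sec:mosum} treats the MOSUM processes and Section \ref{sec:test} the test. A discussion follows in Section \ref{sec:disc}, and the Appendix contains the proofs.

\section{The idea of the proof}\label{sec:idea}

We use three observations. The first is $a^2-b^2=(a+b)(a-b)$. A difference of two empirical variances fails to be linear in $(X_i,X_i^2)$ only through the difference of the squared means, and this is a multiple of the difference of the means. Hence the bivariate statistic equals a $2\times2$ matrix times the second difference of a planar random walk. By the law of large numbers the matrix tends to the identity.

The second is that the walk hardly changes if it is updated only at every $m$-th step, where $m$ is fixed while the sample grows. For large $m$ the new steps are nearly normal in mean square. Doob's inequality turns closeness of the steps into closeness of the entire paths, with a bound that does not depend on the sample size.

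The third is that a parabola has constant second differences. Adding a parabola to the Brownian path therefore translates the limiting MOSUM trajectory of each window rigidly in the plane. The squared test statistic is strictly convex along such a translation, so it takes a given value at most twice. This rules out atoms.

\section{The Model}\label{sec:model}

\paragraph{The null hypothesis}
Fix an integer $T\ge4$. We observe $X_1,\ldots,X_{nT}$ and let $n\to\infty$. In the model of \citet{Messer}, the hypothesis $\mathcal H_0$ of no change points means the following. The random variables $X_1,X_2,\ldots$ are independent with finite fourth moments, they share an expectation $\mu$ and a variance $\sigma^2>0$, and for some period $p\ge1$ we have $X_{i+p}\stackrel d=X_i$ for all $i$. We work under $\mathcal H_0$ throughout.

\paragraph{The parameters}
For $k=1,\ldots,4$ let $\mu^{\langle k\rangle}$ and $\mu^{\{k\}}$ be the averages of $\ew[X_i^k]$ and of $\ew[(X_i-\mu)^k]$ over $i=1,\ldots,p$. Put
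\[
\nu^2:=\mu^{\{4\}}-\sigma^4,\qquad
\rho:=\frac{\mu^{\{3\}}}{\sigma\nu},\qquad
\Gamma:=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
\]
As in \citet{Messer} we take $\nu>0$ and $|\rho|<1$, without which $\Gamma^{-1}$ is undefined. These conditions are presented there as automatic. They do fail in one case, namely when $1,X_i,X_i^2$ satisfy a linear relation common to all $i$, that is, when all $X_i$ are concentrated on the same two points.

\section{The moving sum processes}\label{sec:mosum}

\paragraph{The statistics}
Let $H\subset\{2,\ldots,\lfloor T/2\rfloor\}$ be a nonempty set of windows. Pairs $(h,t)$ always range over $h\in H$ and $t\in[h,T-h]$. The left window consists of the integers in $(n(t-h),nt]$ and the right window of those in $(nt,n(t+h)]$. Each has exactly $nh$ elements. For $j\in\{\ell,r\}$ let $\hat\mu_j^{\langle k\rangle}$ be the average of $X_i^k$ over the respective window, let $\hat\mu_j:=\hat\mu_j^{\langle1\rangle}$, and let $\hat\mu_j^{\{k\}}$ be the average of $(X_i-\hat\mu_j)^k$. With $\hat\sigma_j^2:=\hat\mu_j^{\{2\}}$ and $\hat\nu_j^2:=\hat\mu_j^{\{4\}}-\hat\sigma_j^4$ we abbreviate
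\[
\bar\sigma^2:=(\hat\sigma_r^2+\hat\sigma_\ell^2)/2
\qquad\text{and}\qquad
\bar\nu^2:=(\hat\nu_r^2+\hat\nu_\ell^2)/2 .
\]
Messer's joint statistic and his estimator of $\rho$ are
\[
J_{h,t}^{(n)}:=\sqrt{\frac{nh}{2}}
\left(\frac{\hat\mu_r-\hat\mu_\ell}{\bar\sigma},\;
\frac{\hat\sigma_r^2-\hat\sigma_\ell^2}{\bar\nu}\right)\tr
\qquad\text{and}\qquad
\hat\rho:=\frac{\hat\mu_r^{\{3\}}+\hat\mu_\ell^{\{3\}}}{2\bar\sigma\bar\nu}.
\]
Let $\hat\Gamma$ be $\Gamma$ with $\hat\rho$ in place of $\rho$. All estimators depend on $(n,h,t)$. A statistic that is undefined, because a denominator vanishes or $\hat\Gamma$ is singular, is set to zero. Since $J_{h,t}^{(n)}$, $\hat\rho$ and $\rho$ are invariant under $X_i\mapsto(X_i-\mu)/\sigma$, we assume from now on that $\mu=0$ and $\sigma=1$.

\paragraph{Reduction to a random walk}
For $s\in[0,T]$ and a path $f$ on $[0,T]$ set
\[
\xi_i:=\begin{pmatrix}X_i\\ (X_i^2-1)/\nu\end{pmatrix},\qquad
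S_s^{(n)}:=\frac1{\sqrt n}\sum_{i\le ns}\xi_i,\qquad
\nabla_{h,t}f:=\frac{f_{t+h}-2f_t+f_{t-h}}{\sqrt{2h}}.
\]
The $\xi_i$ are centered. Their sums over successive periods are i.i.d.\ with covariance matrix $p\Gamma$.

\begin{lemm}\label{lem:factor}
Almost surely (a.s.), for all large $n$ and all $(h,t)$,
\begin{equation}\label{eq:factor}
J_{h,t}^{(n)}=A\cdot\nabla_{h,t}S^{(n)}
\qquad\text{with}\qquad
A:=\begin{pmatrix}1/\bar\sigma&0\\ -(\hat\mu_r+\hat\mu_\ell)/\bar\nu&\nu/\bar\nu\end{pmatrix}.
\end{equation}
Moreover, $A\to I$ and $\hat\Gamma\to\Gamma$ a.s., uniformly in $(h,t)$.
\end{lemm}

\paragraph{Passage to Brownian motion}
Let $W$ be a standard planar Brownian motion, $B:=\Gamma^{1/2}W$ and $\mathcal L_{h,t}:=\nabla_{h,t}W$. Write $|\cdot|$ for the Euclidean norm and $\|f\|:=\sup_{s\le T}|f_s|$. By a \emph{Lipschitz functional} we mean a real function of c\`adl\`ag paths $f:[0,T]\to\rn^2$ that is Lipschitz for $\|\cdot\|$ and measurable with respect to the $\sigma$-field generated by the evaluations $f\mapsto f_s$.

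\begin{lemm}\label{lem:blocks}
Every Lipschitz functional $\Phi$ satisfies $\Phi(S^{(n)})\tod\Phi(B)$.
\end{lemm}

The test does not need convergence of the processes. However, this convergence, which is Proposition 4.2 and Corollary 8.1 of \citet{Messer}, follows from the same two lemmas.

\begin{coro}\label{cor:process}
Jointly over $h\in H$, we have $(\Gamma^{-1/2}J_{h,t}^{(n)})_t\tod(\mathcal L_{h,t})_t$ in the Skorokhod spaces $\mathcal D_{\rn^2}[h,T-h]$.
\end{coro}

\section{The statistical test}\label{sec:test}

\paragraph{The test statistics and their limits}
For $x\in\rn^2$ and a positive definite matrix $G$ let $d_G(x):=|G^{-1/2}x|$, and let $d_\infty(x):=\max(|x_1|,|x_2|)$. The four test statistics are
\[
M^{(n)}(G):=\max_{h,t}\,d_G\big(J_{h,t}^{(n)}\big),\qquad G\in\{\Gamma,I,\hat\Gamma,\infty\}.
\]
They correspond to known, vanishing, estimated and ignored skewness. For a norm $d$ on $\rn^2$ define
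\[
\Phi_d(f):=\sup_{h,t}\,d(\nabla_{h,t}f).
\]
This seminorm is a Lipschitz functional, because $|\nabla_{h,t}f|\le2\|f\|$ and, by right continuity, countably many $t$ suffice in the supremum.

\begin{lemm}\label{lem:atoms}
For $d\in\{d_\Gamma,d_\infty\}$ the distribution of $\Phi_d(B)$ has no atoms.
\end{lemm}

\paragraph{The level}
The variable $\Phi_{d_\Gamma}(B)=\max_{h,t}|\mathcal L_{h,t}|$ involves no unknown parameter and supplies the threshold. The following is Theorem 8.2 of \citet{Messer}. His Theorem 5.1 is the case $H=\{h\}$.

\begin{theo}\label{thm:main}
Let $\alpha\in(0,1)$ and let $Q$ be the $(1-\alpha)$-quantile of $\max_{h,t}|\mathcal L_{h,t}|$. Under $\mathcal H_0$ the following limits exist and satisfy
\begin{align*}
\lim_{n\to\infty}\pr(M^{(n)}(\Gamma)>Q)&=\alpha,&
\lim_{n\to\infty}\pr(M^{(n)}(I)>Q)&=\alpha\quad\text{if }\rho=0,\\
\lim_{n\to\infty}\pr(M^{(n)}(\hat\Gamma)>Q)&=\alpha,&
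\lim_{n\to\infty}\pr(M^{(n)}(\infty)>Q)&\le\alpha.
\end{align*}
\end{theo}

\section{Discussion}\label{sec:disc}

We derived the level of the bivariate MOSUM test from the two classical limit theorems for i.i.d.\ sums. The law of large numbers and identity (\ref{eq:factor}) show that all parameter estimation together costs a factor $1+o(1)$, almost surely. The central limit theorem is applied to a single block, and Doob's inequality carries it to the whole sample. Periodicity only requires the block length to be a multiple of $p$, and further windows only enlarge the index set of a supremum.

Like the original, the proof uses no moments beyond the fourth and gives no rate of convergence. It relies on the windows growing in proportion to the sample. Shorter windows, as in \citet{KR}, and the behavior under alternatives are outside its scope.

\section*{Appendix}

Besides the strong law of large numbers and the central limit theorem for i.i.d.\ vectors, we use two textbook facts, see \citet{Kallenberg}. First, vectors in $\rn^2$ that converge in distribution have copies that converge a.s.\ (Skorokhod's representation). Second, independent centered vectors $Z_l$ satisfy $\ew\max_{k\le K}|\sum_{l\le k}Z_l|^2\le4\sum_{l\le K}\ew|Z_l|^2$ (Doob's inequality).

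\paragraph{ad Section \ref{sec:mosum}}\mbox{}\\
\textbf{Proof of Lemma \ref{lem:factor}}:
Let $k\le4$. The strong law, applied in each residue class modulo $p$, gives $\sum_{i\le N}(X_i^k-\mu^{\langle k\rangle})=o(N)$ a.s. Hence
\begin{equation}\label{eq:slln}
\max_{N\le nT}\Big|\sum_{i\le N}\big(X_i^k-\mu^{\langle k\rangle}\big)\Big|=o(n)\qquad\text{a.s.}
\end{equation}
Since $nh(\hat\mu_j^{\langle k\rangle}-\mu^{\langle k\rangle})$ is a difference of two such sums, $\hat\mu_j^{\langle k\rangle}\to\mu^{\langle k\rangle}$ a.s., uniformly in $(h,t)$. The quantities $\hat\mu_j$, $\bar\sigma^2$, $\bar\nu^2$ and $\hat\mu_j^{\{3\}}$ are fixed polynomials in these moments, so they tend uniformly to $0$, $1$, $\nu^2$ and $\mu^{\{3\}}$. Thus the denominators are eventually positive, $A\to I$ and $\hat\Gamma\to\Gamma$. Finally, (\ref{eq:factor}) is read off from
\begin{align*}
\nabla_{h,t}S^{(n)}&=\sqrt{nh/2}\,\big(\hat\mu_r-\hat\mu_\ell,\;(\hat\mu_r^{\langle2\rangle}-\hat\mu_\ell^{\langle2\rangle})/\nu\big)\tr,\\
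\hat\sigma_r^2-\hat\sigma_\ell^2&=(\hat\mu_r^{\langle2\rangle}-\hat\mu_\ell^{\langle2\rangle})-(\hat\mu_r+\hat\mu_\ell)(\hat\mu_r-\hat\mu_\ell).\tag*{$\square$}
\end{align*}

\noindent
\textbf{Proof of Lemma \ref{lem:blocks}}:
Bounded Lipschitz test functions determine convergence in distribution. It therefore suffices to show $\ew\Phi(S^{(n)})\to\ew\Phi(B)$ when $\Phi$ is bounded with Lipschitz constant one.

Let $m$ run through the multiples of $p$. By the central limit theorem and Skorokhod's representation there are $Y_m\stackrel d=m^{-1/2}\sum_{i\le m}\xi_i$ and $Y\sim N_2(0,\Gamma)$ with $Y_m\to Y$ a.s. We have $\ew|Y_m|^2=\ew|Y|^2=2$, and Fatou's lemma gives $\liminf_m\ew|Y_m+Y|^2\ge8$. Therefore
\[
\delta_m^2:=\ew|Y_m-Y|^2=8-\ew|Y_m+Y|^2\longrightarrow0 .
\]

Now fix $m$, and let $(\pi f)_s:=f_{(m/n)\lfloor ns/m\rfloor}$ be the path $f$ updated only at the multiples of $m/n$. Differencing consecutive sums in (\ref{eq:slln}) shows $\max_{i\le nT}X_i^4=o(n)$, so $\max_{i\le nT}|\xi_i|=o(\sqrt n)$ a.s. Together with the uniform continuity of $B$ on $[0,T]$, this gives a.s.\ as $n\to\infty$
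\begin{equation}\label{eq:coarse}
\|S^{(n)}-\pi S^{(n)}\|\le\frac m{\sqrt n}\max_{i\le nT}|\xi_i|\longrightarrow0
\qquad\text{and}\qquad
\|B-\pi B\|\longrightarrow0 .
\end{equation}
The paths $\pi S^{(n)}$ and $\pi B$ are random walks that make $\lfloor nT/m\rfloor$ i.i.d.\ steps at the same times. The steps are distributed as $\sqrt{m/n}\,Y_m$ and $\sqrt{m/n}\,Y$, respectively. Build copies of both walks from one sequence of independent copies of the pair $(Y_m,Y)$. Their difference has independent centered steps, so the Cauchy--Schwarz and Doob inequalities yield
\[
\big|\ew\Phi(\pi S^{(n)})-\ew\Phi(\pi B)\big|
\le\Big(4\cdot\frac{nT}m\cdot\frac mn\,\delta_m^2\Big)^{1/2}=2\sqrt T\,\delta_m .
\]
By (\ref{eq:coarse}) and bounded convergence, $\limsup_n|\ew\Phi(S^{(n)})-\ew\Phi(B)|\le2\sqrt T\,\delta_m$. Let $m\to\infty$.\hfill$\square$

\medskip\noindent
\textbf{Proof of Corollary \ref{cor:process}} (not used for Theorem \ref{thm:main}):
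Let $g$ be bounded and Lipschitz on the product of the Skorokhod spaces. The Skorokhod distance is at most the uniform distance, and its Borel $\sigma$-field is generated by the evaluations. So $\Phi(f):=g((\Gamma^{-1/2}\nabla_{h,t}f)_{h,t})$ is a bounded Lipschitz functional, and Lemma \ref{lem:blocks} gives $\ew\Phi(S^{(n)})\to\ew g((\mathcal L_{h,t})_{h,t})$. The same lemma shows that $\sup_{h,t}|\nabla_{h,t}S^{(n)}|$ is bounded in probability. By Lemma \ref{lem:factor}, $\sup_{h,t}|J_{h,t}^{(n)}-\nabla_{h,t}S^{(n)}|\to0$ in probability. Hence $\ew g((\Gamma^{-1/2}J_{h,t}^{(n)})_{h,t})$ has the same limit.\hfill$\square$

\paragraph{ad Section \ref{sec:test}}\mbox{}\\
\textbf{Proof of Lemma \ref{lem:atoms}}:
Let $u_s:=s^2$ and $v:=(1,1)\tr$. Then $\nabla_{h,t}u=\sqrt{2h^3}$ for all $t$. For both norms, $\lambda\mapsto d(x+\lambda v)^2-\lambda^2d(v)^2$ is convex: it is affine for $d_\Gamma$ and a maximum of two affine functions for $d_\infty$. Suprema preserve convexity. So for every continuous path $f$,
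\[
\Phi_d(f+\lambda uv)^2=\max_{h\in H}\big[\,2h^3d(v)^2\lambda^2+\psi_h(\lambda)\,\big]
\]
with finite convex functions $\psi_h$. This is strictly convex in $\lambda$ and takes each value at most twice. Consequently, for each $q$ and each continuous $f$, the closed set $\{z\in\rn^2:\Phi_d(f+uz)=q\}$ meets every line parallel to $v$ in at most two points. By Fubini's theorem it is a Lebesgue null set.

The normal vector $Z:=TB_T-\int_0^TB_s\,ds$ satisfies $\co(B_s,Z)=(s^2/2)\Gamma$ and $\co(Z)=(T^3/3)\Gamma$. Put $\zeta:=3Z/(2T^3)$ and $B':=B-u\zeta$. Then $B'$ and $\zeta$ are jointly Gaussian and uncorrelated, hence independent, and $\zeta$ has a density. Conditioning on $B'$ gives $\pr(\Phi_d(B'+u\zeta)=q)=0$.\hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:main}}:
By Lemma \ref{lem:factor}, a.s.\ for large $n$ we have $M^{(n)}(G)=\max_{h,t}d(\tilde A\,\nabla_{h,t}S^{(n)})$, where
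\[
(d,\tilde A)=
\begin{cases}
(d_\Gamma,\;A)&\text{for }G=\Gamma,\\
(d_\Gamma,\;\Gamma^{1/2}\hat\Gamma^{-1/2}A)&\text{for }G=\hat\Gamma,\\
(d_\infty,\;A)&\text{for }G=\infty.
\end{cases}
\]
If $\rho=0$, then $G=I$ is the first case. In each case $\tilde A\to I$ a.s., uniformly in $(h,t)$. With $\|\cdot\|_d$ the operator norm of $d$, we have $|d(\tilde Ax)-d(x)|\le\|\tilde A-I\|_d\,d(x)$. Thus
\[
M^{(n)}(G)=(1+o(1))\,\Phi_d(S^{(n)})\qquad\text{a.s.},
\]
and $M^{(n)}(G)\tod\Phi_d(B)$ by Lemma \ref{lem:blocks} and Slutsky's lemma. Lemma \ref{lem:atoms} now gives
\[
\pr(M^{(n)}(G)>Q)\longrightarrow\pr(\Phi_d(B)>Q).
\]
For $d=d_\Gamma$ the limit equals $\alpha$, since $Q$ is the $(1-\alpha)$-quantile of the atomless variable $\Phi_{d_\Gamma}(B)$. For $d=d_\infty$ it is at most $\alpha$, because $d_\infty\le d_\Gamma$. Indeed, $d_\Gamma(x)^2=x_1^2+(x_2-\rho x_1)^2/(1-\rho^2)\ge x_1^2$, and by symmetry $d_\Gamma(x)^2\ge x_2^2$.\hfill$\square$

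\end{document}
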